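\documentclass[10pt,twoside]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\begin{document}
\baselineskip 15pt
\title{\bf\Large Maxima of stationary sequences under random replacing:
bounds and counterexamples under one-level mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ Li and Tan found the joint limit law of the maxima of a stationary sequence and of its randomly replaced version, under the two-level mixing condition $D(u_n,v_n)$ and the condition $D'(u_n)$. We show that their theorem fails when $D(u_n,v_n)$ is relaxed to Leadbetter's condition $D(u_n)$, even for ergodic sequences whose exceedance indicators are i.i.d.\ at every level. Assuming $D(u_n)$ and $D'(u_n)$ at each normalized level, we give explicit asymptotic bounds for the joint distribution function. A single sequence attains the lower bound at all arguments above the $2/3$-quantile of the marginal limit law. The upper bound is attained, along a subsequence, at each point of an explicit region whose boundary is asymptotically optimal in the upper tail. Finally, for $d$ independent i.i.d.\ replacing schemes and under $D'(u_n)$, mixing at $d+1$ levels gives the same limit as for i.i.d.\ data, while exact independence at every $d$ levels does not.

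{\bf Key Words:}\ \ extreme value theory; random replacing; mixing conditions; dependent thinning; stationary sequences

{\bf AMS Classification:}\ \ Primary 60G70; secondary 60G10, 60G55
\end{quote}

\section{Introduction}

A gap in a series of observations may be left empty or filled with a substitute value. Either choice can change the sample maximum, so one would like to know the joint law of the recorded maximum and the true one.

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence with marginal distribution function $F$, and put $M_n(X)=\max_{i\le n}X_i$. Throughout the paper we assume that
\begin{equation}\label{dom}
F^n(u_n(x))\to G(x),\qquad u_n(x)=a_n^{-1}x+b_n,
\end{equation}
for some $a_n>0$, $b_n\in\mathbb R$ and a nondegenerate $G$. We write $\mathcal I=\{x:0<G(x)<1\}$. Let $\{\widehat X_n\}$ be an independent copy of $\{X_n\}$. A \emph{scheme} is a sequence $\boldsymbol\varepsilon=\{\varepsilon_n\}$ of $\{0,1\}$-valued variables, independent of $(X,\widehat X)$, such that $S_n=\sum_{i\le n}\varepsilon_i$ satisfies $S_n/n\to\lambda$ in probability for some random variable $\lambda$. It is an \emph{i.i.d.\ scheme} if the $\varepsilon_n$ are i.i.d.\ with mean $\lambda\in(0,1)$.

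Suppose first that the terms with $\varepsilon_i=0$ are dropped, and let $\widetilde M_n=\max\{X_i:i\le n,\ \varepsilon_i=1\}$. Under the conditions $D(u_n,v_n)$ and $D'(u_n)$, recalled in Section 2,
\begin{equation}\label{MP}
P[\widetilde M_n\le u_n(x),\,M_n(X)\le u_n(y)]\to E[G^\lambda(x)G^{1-\lambda}(y)],\qquad x<y.
\end{equation}
This is due to Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and to Krajka (2011) for random $\lambda$. See Hashorva et al.\ (2013) and Fang et al.\ (2023) for Gaussian sequences, and Zheng and Tan (2023) for random fields.

Suppose next that the gaps are filled from the independent copy,
$$X_n(\boldsymbol\varepsilon)=\varepsilon_nX_n+(1-\varepsilon_n)\widehat X_n,$$
as in Hall and H\"usler (2006). Put
$$H_n(x,y)=P[M_n(X(\boldsymbol\varepsilon))\le u_n(x),\ M_n(X)\le u_n(y)].$$
Under the same two conditions, Li and Tan (2023) proved that
\begin{equation}\label{LT}
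H_n(x,y)\to H(x,y):=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}).
\end{equation}

Condition $D(u_n,v_n)$ involves two levels at once, whereas the limit law of each maximum on its own needs only the classical condition $D(u_n)$, together with $D'(u_n)$. This paper asks how much of (\ref{LT}) survives under the classical conditions. For $x\ge y$ the formula remains true. For $x<y$ it can fail in both directions. We bound the failure and construct sequences that attain the bounds on explicit regions of $(x,y)$. The same results hold for (\ref{MP}). We also show that the hypotheses of (\ref{LT}) do not determine the joint limit when the sample is replaced twice, and that each further replacement requires one more level in the mixing condition. In particular the multilevel conditions of Leadbetter et al.\ (1983, Chapter 5) form a strict hierarchy. We know of no earlier example that separates them.

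The closest earlier construction we know is Example 3.5 of Herrmann et al.\ (2024). It uses a copula of Fredricks and Nelsen (1997) to produce a dependent sequence whose maxima have exactly the i.i.d.\ laws. That sequence is $1$-dependent, so it satisfies all the multilevel conditions. Our examples must carry dependence over distances of order $n$, for arbitrarily large $n$, and hide it at every single level. For this we use dependent thinnings that take Poisson processes to Poisson processes. Such thinnings were studied under other constraints by Ball (2005) and Holroyd et al.\ (2011). For an early non-Poisson process with Poisson counts, see Moran (1967).

Section 2 states the results, and Section 3 contains the proofs.

\section{Main results}

We begin with the dependence conditions.

\textbf{Definition 2.1}. For $x_1,\dots,x_d\in\mathcal I$ let $\mathcal V_n=\{u_n(x_1),\dots,u_n(x_d),\infty\}$, and let $\alpha_{n,l}$ be the maximum of
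$$\big|P[X_i\le v_i,\ i\in A\cup B]-P[X_i\le v_i,\ i\in A]\,P[X_i\le v_i,\ i\in B]\big|$$
over all $v_i\in\mathcal V_n$ and all $A,B\subset\{1,\dots,n\}$ with $\min B-\max A\ge l$. Condition $D_d$ holds if, for every choice of $x_1,\dots,x_d$, there is $l_n=o(n)$ with $\alpha_{n,l_n}\to0$. Condition $D'$ holds if, for every $x\in\mathcal I$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ n\sum_{j=2}^{\lfloor n/k\rfloor}P[X_1>u_n(x),X_j>u_n(x)]=0.$$

Thus $D_1$ is $D(u_n)$ at every level $u_n(x)$, and $D_2$ is $D(u_n,v_n)$ at every pair of such levels. Our examples have a much stronger property.

\textbf{Definition 2.2}. The sequence $\{X_n\}$ is \emph{$d$-level independent} if, for all real $w_1,\dots,w_d$, the vectors $(1_{\{X_i>w_1\}},\dots,1_{\{X_i>w_d\}})$, $i\ge1$, are i.i.d.

A $d$-level independent sequence satisfies $D'$, and it satisfies $D_d$ with $\alpha_{n,1}=0$.

For $x<y$ in $\mathcal I$ we write
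$$s=-\log G(x),\qquad t=-\log G(y),$$
so that $0<t<s$, and we define
\begin{align*}
L(x,y)&=E\big[G^{1-\lambda}(x)\{G^\lambda(x)-G^\lambda(y)+G(y)\}\big],\\
U(x,y)&=E\big[G^{1-\lambda}(x)\{\lambda G(x)+(1-\lambda)G(y)\}\big].
\end{align*}

\textbf{Theorem 2.1}. {\sl Suppose that $D_1$ and $D'$ hold, let $\boldsymbol\varepsilon$ be any scheme, and let $x,y\in\mathcal I$. If $x\ge y$, then (\ref{LT}) holds. If $x<y$, then
$$L(x,y)\le\liminf_{n\to\infty}H_n(x,y)\le\limsup_{n\to\infty}H_n(x,y)\le U(x,y).$$}

\textbf{Remark 2.1}. For $x<y$, the function $H$ has the same form as $L$ and $U$, with $G^\lambda(x)G^{1-\lambda}(y)$ in the braces. So $U$ replaces a geometric mean by an arithmetic mean, while
$$H(x,y)-L(x,y)=E\big[G^{1-\lambda}(x)\{G^\lambda(y)-G^\lambda(x)\}\{1-G^{1-\lambda}(y)\}\big].$$
Hence $L<H<U$ whenever $P[0<\lambda<1]>0$.

In the following theorems $F$ is any given distribution function satisfying (\ref{dom}), and all sequences are stationary with marginal $F$. Put $s_0=1-1/\sqrt3$, so that $e^{-s_0}<2/3$.

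\textbf{Theorem 2.2}. {\sl (i) There is an ergodic $1$-level independent sequence such that
$$\lim_{n\to\infty}H_n(x,y)=L(x,y)$$
for every scheme and all $x<y$ in $\mathcal I$ with $G(x)>e^{-s_0}$.

(ii) Let $x<y$ in $\mathcal I$ satisfy $te^{-2t}>se^{-2s}$, as is the case when $G(y)\le e^{-1/2}$. For an i.i.d.\ scheme there is $c=c(s,t,\lambda)>0$ such that $\liminf H_n(x,y)\ge L(x,y)+c$ for every sequence satisfying $D_1$ and $D'$.}

\textbf{Theorem 2.3}. {\sl Fix $x<y$ in $\mathcal I$.

(i) If $t\ge s^2/(1+s)$, there is an ergodic $1$-level independent sequence such that, for every scheme,
$$\limsup_{n\to\infty}H_n(x,y)=U(x,y).$$

(ii) Suppose that $(s-t)e^{s-t}>s$. For an i.i.d.\ scheme there is $c=c(s,t,\lambda)>0$ such that $\limsup H_n(x,y)\le U(x,y)-c$ for every sequence satisfying $D_1$ and $D'$.}

\textbf{Corollary 2.1}. {\sl For $x<y$, Theorems 2.1--2.3 also hold for the probability in (\ref{MP}), once the factor $G^{1-\lambda}(x)$ is deleted from $L$ and $U$. For each scheme with $P[0<\lambda<1]>0$, both (\ref{MP}) and (\ref{LT}) can fail under $D_1$ and $D'$.}

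\textbf{Remark 2.2}. (i) In the sequence of Theorem 2.2(i), whenever $F^n(u)>e^{-s_0}$, all the terms among $X_1,\dots,X_n$ that exceed $u$ are almost surely equal. This holds although $F$ may be continuous and the exceedance indicators of each level are i.i.d.

(ii) As $s\to0$, the boundaries of both regions in Theorem 2.3 are of the form $t=s^2+O(s^3)$. So in the upper tail the threshold for attaining $U$ is $1-G(y)\sim(1-G(x))^2$. Outside the regions in Theorems 2.2(i) and 2.3(i), we do not determine the best bounds.

(iii) For $\lambda=1/2$, $G(x)=0.7$ and $G(y)=0.9$, both bounds are attained, and $(L,H,U)\approx(0.659,0.664,0.669)$.

We now replace the same sample $d$ times. Let $\boldsymbol\varepsilon^{(1)},\dots,\boldsymbol\varepsilon^{(d)}$ be i.i.d.\ schemes with the same $\lambda$, each with its own copy of $X$. The schemes, the copies and $X$ are mutually independent. For $\mathbf x=(x_1,\dots,x_{d+1})$ with $x_1<\dots<x_{d+1}$ in $\mathcal I$, put
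\begin{align*}
H_n^{(d)}(\mathbf x)&=P\big[M_n(X(\boldsymbol\varepsilon^{(j)}))\le u_n(x_j),\ 1\le j\le d;\ \ M_n(X)\le u_n(x_{d+1})\big],\\
H^{(d)}(\mathbf x)&=G^{(1-\lambda)^d}(x_{d+1})\prod_{j=1}^dG^{1-\lambda+\lambda(1-\lambda)^{j-1}}(x_j).
\end{align*}

\textbf{Theorem 2.4}. {\sl Let $d\ge1$.

(i) Under $D_{d+1}$ and $D'$, we have $H_n^{(d)}(\mathbf x)\to H^{(d)}(\mathbf x)$.

(ii) There is an ergodic $d$-level independent sequence for which $\lim_nH_n^{(d)}(\mathbf x)$ exists and is strictly larger than $H^{(d)}(\mathbf x)$, for all $\lambda\in(0,1)$ and all $x_1<\dots<x_{d+1}$ in $\mathcal I$. There is another for which all these limits exist and are strictly smaller.

In particular, $D_d$ and $D'$ together do not imply $D_{d+1}$.}

\textbf{Remark 2.3}. For $d=2$ these sequences satisfy the hypotheses of Li and Tan (2023) with mixing coefficient zero. So under those hypotheses (\ref{LT}) does not extend from one replaced sample to two.

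\section{Proofs}

The proofs rest on five lemmas. The first two give the bounds, and the other three are used to build the examples. We write $\bar F=1-F$ and $M(X,A)=\max_{i\in A}X_i$, with $\max\emptyset=-\infty$. The cardinality of $A$ is $\sharp A$. By (\ref{dom}), both $n\bar F(u_n(x))$ and $-n\log F(u_n(x))$ tend to $-\log G(x)$.

The first lemma is the usual blocking argument; compare H\"usler (1983).

\textbf{Lemma 3.1}. {\sl Suppose that $D_d$ and $D'$ hold, and let $\mathcal V_n$ be as in Definition 2.1. Then, uniformly in $v_1,\dots,v_n\in\mathcal V_n$,
$$P[X_i\le v_i,\ i\le n]-\exp\Big(-\sum_{i\le n}\bar F(v_i)\Big)\to0.$$}

\textbf{Proof}: Let $u=\min\mathcal V_n$ and choose $C$ with $n\bar F(u)\le C$ for all $n$. Fix $k$, put $m=\lfloor n/k\rfloor$, and let $I_j=\{(j-1)m+1,\dots,jm-l_n\}$ for $j\le k$. Dropping the indices outside these blocks changes each of the two terms by at most $k(l_n+1)\bar F(u)=o(1)$. The remaining probability factorizes over the blocks with an error of at most $k\alpha_{n,l_n}=o(1)$.

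Put $\mu_j=\sum_{i\in I_j}\bar F(v_i)\le C/k$. The Bonferroni inequalities give
$$\big|P[X_i\le v_i,\ i\in I_j]-e^{-\mu_j}\big|\le\mu_j^2+m\sum_{i=2}^mP[X_1>u,X_i>u].$$
The total error is therefore at most $C^2/k+n\sum_{i=2}^mP[X_1>u,X_i>u]+o(1)$. Let $n\to\infty$ and then $k\to\infty$. \hfill$\Box$

For levels $u,v$ and $A\subset\{1,\dots,n\}$ put
$$\Phi_n(A)=P[M(X,A)\le u,\ M_n(X)\le v].$$
Let $N$ and $N'$ be the numbers of exceedances of $u$ and of $v$, respectively, among $X_1,\dots,X_n$. Put $\Delta_n=P[N\ge2,\,N'=0]$.

Part (i) of the next lemma is the identity behind the bound of Bertino (1977) for copulas with a given diagonal. Part (ii) uses a shift argument like the one Samorodnitsky and Shen (2013) apply to the location of a supremum.

\textbf{Lemma 3.2}. {\sl Let $\{X_n\}$ be any stationary sequence and let $u\le v$.

(i) We have
\begin{align*}
\Phi_n(A)={}&P[M(X,A)\le u]-P[M(X,A)\le v]+P[M_n(X)\le v]\\
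&+P[u<M(X,A)\le v<M_n(X)].
\end{align*}

(ii) Let $\mu\in[0,1]$ and $e_n=3\bar F(u)\max_{k\le n}|\sharp(A\cap[1,k])-\mu k|$. Then
$$-\Delta_n-e_n\le\Phi_n(A)-\mu P[M_n(X)\le u]-(1-\mu)P[M_n(X)\le v]\le e_n.$$}

\textbf{Proof}: (i) We have $\Phi_n(A)=P[M(X,A)\le u]-P[M(X,A)\le u,\,M_n(X)>v]$. Now use
$$P[M(X,A)\le v<M_n(X)]=P[M(X,A)\le v]-P[M_n(X)\le v].$$

(ii) Let $w_i$ be the probability that $M_n(X)\le v$ and that $u$ is first exceeded at time $i$. Then
\begin{equation}\label{w}
\sum_{i\le n}w_i=P[u<M_n(X)\le v],\qquad
-\Delta_n\le\Phi_n(A)-P[M_n(X)\le v]+\sum_{i\in A}w_i\le0.
\end{equation}
Extend the sequence to a stationary one indexed by $\mathbb Z$, and put
$$f(j,k)=P[X_{-j},\dots,X_{-1}\le u;\ \ u<X_0\le v;\ \ X_1,\dots,X_k\le v].$$
Then $w_i=f(i-1,n-i)$. Comparing both $w_i$ and $w_{i+1}$ with $f(i-1,n-i-1)$ gives
$$|w_{i+1}-w_i|\le\{f(i-1,0)-f(i,0)\}+\{f(0,n-i-1)-f(0,n-i)\}.$$
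Both terms telescope, so $w_n+\sum_{i<n}|w_{i+1}-w_i|\le3f(0,0)\le3\bar F(u)$. Summation by parts yields $|\sum_{i\in A}w_i-\mu\sum_{i\le n}w_i|\le e_n$. Together with (\ref{w}), this proves (ii). \hfill$\Box$

Below, a Poisson($a$) process is a homogeneous Poisson process of intensity $a$ on $(0,\infty)$, regarded as a random set. In the next two lemmas $\delta=s-t$.

\textbf{Lemma 3.3}. {\sl Let $0<t<s\le s_0$. There are a Poisson($t$) process $\eta$ and a Poisson($s$) process $\eta'\supset\eta$ such that every point of $\eta'\setminus\eta$ is at distance more than $1$ from every point of $\eta$.}

\textbf{Proof}: A \emph{cluster} is a maximal run of points whose consecutive gaps are at most $1$. We shall obtain $\eta$ by deleting whole clusters of $\eta'$.

A cluster of $k$ points has a shape $c\in(0,1]^{k-1}$, the list of its gaps. It \emph{starts} at its first point and \emph{ends} one time unit after its last point, so its duration is $\ell(c)=1+\sum c_i\le k$. Times not covered by a cluster are \emph{idle}. In a Poisson($a$) process, a time $z\ge0$ is idle with probability $I_a(z)=e^{-a\min(z,1)}$; we put $I_a(z)=0$ for $z<0$. The start and the shape of the first cluster have joint density
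$$e^{-az}m_a(c),\qquad m_a(c)=a^ke^{-a\ell(c)},$$
and the process begins afresh when that cluster ends. Integrals over $c$ include a sum over $k$.

\emph{Step 1: an auxiliary function.} In a Poisson($t$) process the ends of the clusters form a renewal process. Let $K$ be its interarrival density. Its renewal density is $\nu(z)=te^{-t}1_{\{z>1\}}$, and $\nu=K+K*\nu$. Let $g$ be the continuous solution of $g+\nu*g=I_s$ on $[0,\infty)$, obtained successively on $[0,1]$, $[1,2]$, and so on. Then $K*I_s=\nu*g$, so
\begin{equation}\label{g}
g+K*I_s=I_s.
\end{equation}
Put $\pi(z)=e^{tz}g(z)$. Then $\pi(z)=e^{-\delta z}$ on $[0,1]$, and $\pi'(z)=t\{\pi(z)-\pi(z-1)\}$ for $z>1$. With $\gamma=(e^\delta-1)/\delta$, it follows that
\begin{equation}\label{pi}
\pi(z)=e^{-\delta}(1-t\gamma)+t\int_{z-1}^z\pi(w)\,dw,\qquad z\ge1.
\end{equation}

Let $\rho=te^\delta/s$. Since $t<s<1$, we have $\rho<1$. We claim that $\pi>\rho$ everywhere. Using $1<\gamma\le e^\delta$, $\gamma-1\le\delta e^\delta/2$ and $te^\delta<s$, we get
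$$0<\log\frac{1-t}{1-t\gamma}\le\frac{t(\gamma-1)}{1-t\gamma}\le\frac{\delta s}{2(1-s)}
\le\delta\Big(\frac1s-2\Big)\le\log\frac st-2\delta=\log\frac{e^{-\delta}}\rho.$$
Here the inequality $s/(2(1-s))\le1/s-2$ is $3s^2-6s+2\ge0$, which holds for $s\le s_0$. Hence $\rho<e^{-\delta}$ and $e^{-\delta}(1-t\gamma)\ge(1-t)\rho$. The first fact gives $\pi>\rho$ on $[0,1]$. At a first point $z>1$ with $\pi(z)=\rho$, the second fact and (\ref{pi}) would give $\pi(z)>(1-t)\rho+t\rho=\rho$. This proves the claim.

\emph{Step 2: the thinning.} Let $\eta'$ be Poisson($s$) and inspect its clusters in order, until one is kept. A cluster with start $z$ and shape $c$ is kept with probability
$$\frac{m_t(c)}{m_s(c)\,\pi(z)}.$$
This is less than $1$, because $m_t(c)/m_s(c)=(t/s)^ke^{\delta\ell(c)}\le\rho^k\le\rho$.

Let $\tilde g(z)$ be the probability that $z$ is idle for $\eta'$ and no cluster has been kept before $z$. The start and shape of the first kept cluster have the possibly defective density $\tilde g(z)m_t(c)/\pi(z)$. Decomposing the event that $z$ is idle according to this cluster gives
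$$I_s(z)=\tilde g(z)+\int_0^z\frac{\tilde g(w)}{\pi(w)}\int m_t(c)\,I_s(z-w-\ell(c))\,dc\,dw.$$
This is a linear Volterra equation for $\tilde g$ with kernel bounded by $t/\rho$, so it has only one locally bounded solution. Since $g(w)/\pi(w)=e^{-tw}$, equation (\ref{g}) says that $g$ is a solution. Hence $\tilde g=g$, and the first kept cluster has density $e^{-tz}m_t(c)$. This is the law of the first cluster of a Poisson($t$) process.

The end of the first kept cluster is a stopping time. Reset the clock there and repeat. The union $\eta$ of the kept clusters is Poisson($t$), and it has the stated property. \hfill$\Box$

The upper bound calls for the opposite behaviour: two close neighbours are never both deleted. Here we also need all intermediate intensities.

\textbf{Lemma 3.4}. {\sl Let $s^2/(1+s)\le t<s$. There is an increasing family $\{\eta_a,\ t\le a\le s\}$ such that each $\eta_a$ is Poisson($a$), and every interval of length at most $1$ containing two points of $\eta_s$ contains a point of $\eta_t$.}

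\textbf{Proof}: The assumption says that $\delta<1$ and $\delta/(1-\delta)\le s$. Let $R$ solve
$$R(z)=1+\delta\int_{(z-1)^+}^zR(w)\,dw,\qquad z\ge0.$$
Iteration shows that $1\le R\le1/(1-\delta)$, so $\delta R\le s$. The Laplace transform of $R$ is $1/\{p-\delta(1-e^{-p})\}$, $p>0$.

For $t\le b\le s$ and $0\le w\le1$ put $\phi_b(w)=(1-(b-t)w)e^{-bw}$. This function is positive and decreasing in $w$, with $\phi_b(0)=1$, and
\begin{equation}\label{phi}
\int_t^a\phi_b(w)\,db=(a-t)e^{-aw}.
\end{equation}

We build a labelled point process by joining i.i.d.\ cycles. In each cycle, wait an exponential time $Z$ of rate $s$ and place a point.
\begin{itemize}
\item With probability $1-\delta R(Z)/s$, the point gets the label $t$ and the cycle ends.
\item Otherwise it gets an independent label $B$, uniform on $(t,s)$. Draw $Y$ with $P[Y>w\mid Z,B]=\phi_B(w)$ for $0\le w\le1$. If $Y\le1$, place a second point, with label $t$, at $Z+Y$. The cycle ends at $Z+\min(Y,1)$.
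\end{itemize}
Let $\eta_a$ be the set of points with label at most $a$. If a point with label greater than $t$ has its successor within distance $1$, that successor has label $t$. This gives the property of intervals.

Fix $a\in[t,s]$ and let $V(z)=P[\eta_a\cap(0,z]=\emptyset]$. Conditioning on the first cycle gives
\begin{equation}\label{V}
V(z)=e^{-sz}+\int_0^ze^{-s(z-w)}R(z-w)\,\psi(\min(w,1))\,V((w-1)^+)\,dw,
\end{equation}
where $\psi(w)=\int_a^s\phi_b(w)\,db=\delta e^{-sw}-(a-t)e^{-aw}$. This equation determines $V$ successively on $[0,1]$, $[1,2]$, and so on.

We check that $e^{-az}$ solves (\ref{V}) by taking Laplace transforms at $\sigma>0$. Put $p=s+\sigma$ and $q=a+\sigma$, so that $a-t=\delta-(p-q)$. The transform of $\psi(\min(w,1))e^{-a(w-1)^+}$ is
$$\frac{\delta(1-e^{-p})}p+\frac{\delta e^{-p}-(a-t)}q=\Big(\frac1q-\frac1p\Big)\{p-\delta(1-e^{-p})\}.$$
So the right side of (\ref{V}) has transform $1/p+(1/q-1/p)=1/q$, as required. Thus $V(z)=e^{-az}$.

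Now condition on the positions of the first $j$ points of $\eta_a$ and on which of them have label $t$. If the $j$th point has label $t$, a new cycle begins there, and the next gap of $\eta_a$ exceeds $z$ with probability $V(z)=e^{-az}$. Otherwise the label of the $j$th point is conditionally uniform on $(t,a)$. By (\ref{phi}), the next gap then exceeds $z$ with probability $e^{-az}$ for $z\le1$, and with probability $e^{-a}V(z-1)=e^{-az}$ for $z>1$. Hence the gaps of $\eta_a$ are i.i.d.\ exponential of rate $a$. \hfill$\Box$

Call a sequence $\{\zeta_i,i\ge1\}$ of positive random variables \emph{admissible} if
$$P[\zeta_i>a,\ i\in A]=e^{-a\,\sharp A}\qquad\text{for all $a>0$ and all finite $A$}.$$
Equivalently, each $\zeta_i$ is standard exponential and, for each $a$, the indicators $1_{\{\zeta_i>a\}}$ are independent. With $F^{\leftarrow}$ the quantile function, put
\begin{equation}\label{X}
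X_i=F^{\leftarrow}(e^{-\zeta_i}),\qquad\text{so that}\qquad\{X_i>w\}=\{\zeta_i<-\log F(w)\}.
\end{equation}
Then $\{X_i\}$ has marginal $F$ and is $1$-level independent.

\textbf{Lemma 3.5}. {\sl Let $\mathcal C$ be a closed subset of $(0,\infty)^{\mathbb N}$ that the shift maps into itself. If some admissible sequence lies in $\mathcal C$ almost surely, then so does some stationary ergodic admissible sequence.}

\textbf{Proof}: The averages of the first $k$ shifts of the given law are admissible and are carried by $\mathcal C$. They are tight, since their marginals are fixed. Any weak limit point is stationary and is carried by $\mathcal C$. It is admissible because the marginals have no atoms.

Under this limit law, almost surely, for every rational $a>0$ and finite $A$, the set of $k$ with $\min_{i\in A}\zeta_{i+k}>a$ has density $e^{-a\sharp A}$. Almost every ergodic component inherits this property and is carried by $\mathcal C$. Such a component is admissible, by the ergodic theorem and monotonicity in $a$. \hfill$\Box$

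In the next three proofs $u=u_n(x)$, $v=u_n(y)$ and $A_n=\{i\le n:\varepsilon_i=1\}$.

\textbf{The proof of Theorem 2.1}. By Lemma 3.1 with $d=1$,
\begin{equation}\label{one}
P[M(X,A)\le u]=G^{\sharp A/n}(x)+o(1)
\end{equation}
uniformly in $A\subset\{1,\dots,n\}$, and likewise for $v$. Condition on $\boldsymbol\varepsilon$ and apply (\ref{one}) to $\widehat X$ on the complement of $A_n$. This gives
\begin{equation}\label{HPhi}
H_n(x,y)=E[G^{1-\lambda}(x)\Phi_n(A_n)]+o(1).
\end{equation}
If $x\ge y$, then $\Phi_n(A_n)=P[M_n(X)\le v]\to G(y)$, and (\ref{LT}) follows.

Let $x<y$. The lower bound follows from Lemma 3.2(i), (\ref{one}) and (\ref{HPhi}). For the upper bound, apply Lemma 3.2(ii) with $A=A_n$ and $\mu=\lambda$. For each fixed $z\in(0,1]$ we have $S_{\lfloor nz\rfloor}/n\to\lambda z$ in probability, and $k\mapsto S_k-\lambda k$ is $1$-Lipschitz. Hence $n^{-1}\max_{k\le n}|S_k-\lambda k|\to0$ in probability, and $Ee_n\to0$ by bounded convergence. We obtain
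\begin{equation}\label{two}
U(x,y)-\Delta_n+o(1)\le H_n(x,y)\le U(x,y)+o(1),
\end{equation}
which includes the upper bound. \hfill$\Box$

For Theorems 2.2(ii) and 2.3(ii) we use Theorem 5.2.1 of Leadbetter et al.\ (1983). It implies that, under $D_1$ and $D'$, the point process $\{i/n:X_i>u_n(x)\}$ converges in distribution on $(0,\infty)$ to a Poisson($-\log G(x)$) process, for each $x\in\mathcal I$.

\textbf{The proof of Theorem 2.2}. (i) Fix $\kappa>1$. For $j\in\mathbb Z$, take the pair in Lemma 3.3 with intensities $s_0/\kappa$ and $s_0$, and dilate it by $s_0\kappa^{-j}$. This gives Poisson processes $\eta^{j-1}\subset\eta^j$ of intensities $\kappa^{j-1}$ and $\kappa^j$, with $\eta^j\setminus\eta^{j-1}$ at distance at least $s_0\kappa^{-j}$ from $\eta^{j-1}$. The marginals of successive pairs agree, so there is a Markov chain $\{\eta^j,j\in\mathbb Z\}$ with these laws for successive pairs. Put
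$$\zeta_i^\kappa=\min\{\kappa^j:\eta^j\cap(i-1,i]\ne\emptyset\}.$$
If $\zeta_i^\kappa<\zeta_k^\kappa=\kappa^j$, then $(i-1,i]$ meets $\eta^{j-1}$ and $(k-1,k]$ meets $\eta^j\setminus\eta^{j-1}$. So $\zeta^\kappa$ lies in the closed set
$$\mathcal C=\{\zeta:\ (|i-k|+1)\zeta_k\ge s_0\ \text{ whenever }\zeta_i<\zeta_k\}.$$
Moreover,
$$e^{-a\sharp A}\le P[\zeta_i^\kappa>a,\ i\in A]\le e^{-a\sharp A/\kappa}.$$
As $\kappa\downarrow1$ the laws of $\zeta^\kappa$ are therefore tight, and any limit point is admissible and carried by $\mathcal C$. By Lemma 3.5 there is a stationary ergodic admissible $\zeta$ in $\mathcal C$. Define $X$ by (\ref{X}).

Suppose that $F^n(u)>e^{-s_0}$, which holds for large $n$ when $G(x)>e^{-s_0}$. If $i,k\le n$ and $X_i,X_k>u$, then $\zeta_i,\zeta_k<s_0/n$. The definition of $\mathcal C$ forces $\zeta_i=\zeta_k$, so $X_i=X_k$. Hence the last term in Lemma 3.2(i) vanishes for every $A$. By (\ref{one}) and (\ref{HPhi}), $H_n(x,y)\to L(x,y)$.

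(ii) Take three consecutive blocks of indices $J_-,J,J_+$ with $\sharp J=\lfloor n/k\rfloor$ and $\sharp J_\pm=n-\sharp J$. Let $B(w)$ be the event that $w$ is exceeded in $J$ but not in $J_-\cup J_+$. By the Poisson limit,
$$P[B(v)]-P[B(u)]\to(1-e^{-t/k})e^{-2t(1-1/k)}-(1-e^{-s/k})e^{-2s(1-1/k)}=:2c_1.$$
Since $te^{-2t}>se^{-2s}$, we can fix $k$ so large that $c_1>0$. On $B(v)\setminus B(u)$, one of the two blocks $J_-\cup J$ and $J\cup J_+$ contains both a value above $v$ and a value in $(u,v]$. Each block has length $n$, so $\liminf P[1\le N'<N]\ge c_1$.

Fix an integer $m\ge2t/c_1$. Since $EN'\to t$, Markov's inequality gives
$$\liminf P[1\le N'<N,\ N'\le m]\ge c_1/2.$$
On this event, with conditional probability at least $\lambda(1-\lambda)^m$, all values above $v$ are replaced and some value in $(u,v]$ is retained. Lemma 3.2(i), (\ref{one}) and (\ref{HPhi}) now give the claim, with $c=G^{1-\lambda}(x)\lambda(1-\lambda)^mc_1/2$. \hfill$\Box$

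\textbf{The proof of Theorem 2.3}. (i) Let $\kappa=s/t$. Dilating the family of Lemma 3.4 by $\kappa^j$ gives an increasing family of Poisson processes with intensities in $[t\kappa^{-j},s\kappa^{-j}]$. These ranges, $j\in\mathbb Z$, cover $(0,\infty)$, and neighbouring ranges share one endpoint. Join the families so that they agree at the common endpoints and are conditionally independent given the processes there. We obtain an increasing family $\{\eta_a,a>0\}$ in which each $\eta_a$ is Poisson($a$). The sequence
$$\zeta_i=\inf\{a:\eta_a\cap(i-1,i]\ne\emptyset\}$$
is therefore admissible.

Put $n_j=\lfloor\kappa^j\rfloor$ for $j\ge0$. By Lemma 3.4, every block of $n_j$ consecutive terms of $\zeta$ that has two terms below $s\kappa^{-j}$ has a term at most $t\kappa^{-j}$. These requirements define a closed set that the shift maps into itself. By Lemma 3.5 we may take $\zeta$ stationary and ergodic. Define $X$ by (\ref{X}).

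Let $n=n_j\to\infty$. Both $n|\log F(u)+s\kappa^{-j}|$ and $n|\log F(v)+t\kappa^{-j}|$ tend to $0$. So, with probability tending to one, no $\zeta_i$ with $i\le n$ lies between $-\log F(u)$ and $s\kappa^{-j}$, or between $-\log F(v)$ and $t\kappa^{-j}$. Hence $\Delta_{n_j}\to0$, and (\ref{two}) proves (i).

(ii) For an i.i.d.\ scheme,
$$E\Phi_n(A_n)=E[(1-\lambda)^N;\,N'=0]\le\lambda P[N=0]+(1-\lambda)P[N'=0]-\lambda(1-\lambda)\Delta_n.$$
By (\ref{HPhi}), it suffices to bound $\liminf\Delta_n$ below by a positive number depending only on $s$ and $t$.

By assumption we can choose $\sigma\in(0,s-t)$ and an integer $k\ge3$ such that $h=1-2/k$ satisfies $\sigma e^{\sigma h}>s$. Let $T$ be a positive integer and $n\ge k$. Any two indices in $(0,Tn]$ at distance at most $hn$ lie together in one of the windows
$$\big(\lfloor jn/k\rfloor,\ \lfloor jn/k\rfloor+n\big],\qquad0\le j\le k(T-1).$$
So $P[M_{Tn}(X)\le v]$ is at most $kT\Delta_n$ plus the probability that all exceedances of $u$ in $(0,Tn]$ are more than $hn$ apart. The Poisson limit gives
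$$e^{-tT}\le kT\liminf_{n\to\infty}\Delta_n+e^{-sT}\sum_{j\ge0}\frac{s^j\{(T-(j-1)h)^+\}^j}{j!}.$$
Since $z^j/j!\le\sigma^{-j}e^{\sigma z}$ for $z\ge0$, the last term is at most
$$e^{-(s-\sigma)T+\sigma h}\sum_{j\ge0}\Big(\frac s{\sigma e^{\sigma h}}\Big)^j.$$
The series converges and $s-\sigma>t$. For some $T=T(s,t)$ the last term is thus at most $e^{-tT}/2$, and then $\liminf\Delta_n\ge e^{-tT}/(2kT)$. \hfill$\Box$

\textbf{The proof of Corollary 2.1}. The probability in (\ref{MP}) equals $E\Phi_n(A_n)$. Use this in place of (\ref{HPhi}) in the three proofs above. The last assertion follows from Theorem 2.2(i) and the inequalities in Remark 2.1, which remain strict without the factor $G^{1-\lambda}(x)$. \hfill$\Box$

\textbf{The proof of Theorem 2.4}. Put $s_j=-\log G(x_j)$ for $1\le j\le d+1$. Let $J_i$ be the least $j$ with $\varepsilon_i^{(j)}=1$, and let $J_i=d+1$ if there is none. The $J_i$ are i.i.d., with $P[J_1=j]=\lambda(1-\lambda)^{j-1}$ for $j\le d$ and $P[J_1=d+1]=(1-\lambda)^d$. Under $D_1$ and $D'$, the argument for (\ref{HPhi}) gives
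\begin{equation}\label{Hd}
H_n^{(d)}(\mathbf x)=Q_n\prod_{j=1}^dG^{1-\lambda}(x_j)+o(1),\qquad Q_n=P[X_i\le u_n(x_{J_i}),\ i\le n].
\end{equation}
Under $D_{d+1}$ and $D'$, Lemma 3.1 and the law of large numbers give $Q_n\to\exp(-Es_{J_1})$. This proves (i). We prove (ii) in four steps.

\emph{Step 1: grouping the points of a Poisson process.} Let $\Pi$ be a Poisson process of points $p=(z_p,\xi_p)\in\mathbb R^2$ with intensity $(1-e^{-1})^{-1}e^\xi\,dz\,d\xi$. The maps
\begin{equation}\label{maps}
(z,\xi)\mapsto(hz+z_0,\ \xi-\log h),\qquad h>0,\ z_0\in\mathbb R,
\end{equation}
preserve the law of $\Pi$ and the quantities $e^{\xi_p}|z_q-z_p|+|\xi_q-\xi_p|$. Each point $p$ lists the other points $q$ in increasing order of this quantity. This is possible almost surely, since its sublevel sets are bounded and there are no ties.

Give the points i.i.d.\ marks whose law gives positive mass to every $d$-element subset of $\mathbb N$. Each point nominates the set consisting of itself and the $d$ points whose places in its list belong to its mark. A \emph{group} is a set of $d+1$ points nominated by all its members. Distinct groups are disjoint. Given $\Pi$, every set of $d+1$ points is a group with positive probability.

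\emph{Step 2: dependent heights.} We use a perturbation of Farlie--Gumbel--Morgenstern type that vanishes whenever two arguments coincide. Let $\varphi$ be a $C^\infty$ function that is positive on $(0,1)$ and zero elsewhere. For a group $B$ and $w=(w_p)_{p\in B}$ put
$$\Psi_B(w)=\prod_{p\in B}\varphi(w_p-\xi_p)\prod_{\{p,q\}\subset B,\ p\ne q}\frac{(w_p-w_q)^2}{1+(w_p-w_q)^2}\ \ge0,$$
with $\Psi_B(w)=0$ if some $w_p=-\infty$. Let $\partial\Psi_B$ be the mixed derivative taken once in each variable. It is bounded by a constant depending only on $d$ and $\varphi$. Choose $\theta_0>0$ with $\theta_0|\partial\Psi_B|\le1/2$, and let $|\theta|\le\theta_0$.

Given $\Pi$ and the groups, give each point a height $W_p\in(\xi_p,\xi_p+1)$, independently for different groups and ungrouped points. An ungrouped point gets a uniform height. The heights in a group $B$ have joint density $1+(-1)^{d+1}\theta\,\partial\Psi_B$ on $\prod_{p\in B}(\xi_p,\xi_p+1)$. Write $\Lambda$ for the survival function of the uniform law on $(0,1)$. Integrating the density, we find that for $w_p\in[-\infty,\infty)$ the conditional probability of $\{W_p>w_p\text{ for all }p\}$ is
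\begin{equation}\label{prod}
\prod_{p\text{ ungrouped}}\Lambda(w_p-\xi_p)\ \prod_{B}\Big\{\prod_{p\in B}\Lambda(w_p-\xi_p)+\theta\,\Psi_B(w)\Big\}.
\end{equation}
In each use below, only finitely many factors differ from $1$. The law of the point process $\{(z_p,W_p)\}$ is invariant under the maps (\ref{maps}). For $\theta=0$ it is a Poisson process with intensity $e^w\,dz\,dw$.

\emph{Step 3: the sequence.} Put $\zeta_i=\min\{e^{W_p}:i-1<z_p\le i\}$ and define $X$ by (\ref{X}). The heights can be generated from further i.i.d.\ uniform marks. Then $\zeta$ is a shift-commuting function of an i.i.d.\ sequence, namely the restrictions of the marked process to the strips $(i-1,i]\times\mathbb R$, $i\in\mathbb Z$, each translated to the origin. So $X$ is stationary and ergodic.

Let $c_1,\dots,c_n\ge0$ take at most $d$ distinct nonzero values. In (\ref{prod}) take $w_p=\log c_{\lceil z_p\rceil}$ for $z_p\in(0,n]$, and $w_p=-\infty$ otherwise. A group has $d+1$ members, so either one of its $w_p$ is $-\infty$ or two of them are equal. Every $\Psi_B(w)$ therefore vanishes, and (\ref{prod}) does not depend on $\theta$. Hence
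$$P[\zeta_i>c_i,\ i\le n]=e^{-(c_1+\dots+c_n)}.$$
These probabilities determine the joint law of the indicators at any $d$ levels. So $X$ has marginal $F$ and is $d$-level independent.

\emph{Step 4: the limit.} Since $-n\log F(u_n(x_j))\to s_j$ and each $\zeta_i$ is standard exponential,
$$Q_n=P[\zeta_i>s_{J_i}/n,\ i\le n]+o(1).$$
Let $\Pi_0$ be the almost surely finite set of points with $0<z_p\le1$ and $\xi_p<\log s_1$. By invariance under (\ref{maps}) with $h=1/n$, the last probability equals
$$P[W_p>\log s_{J_{\lceil nz_p\rceil}}\ \text{for all }p\in\Pi_0].$$
With probability tending to one, the integers $\lceil nz_p\rceil$, $p\in\Pi_0$, are distinct. Hence
$$Q_n\to Q(\theta):=P[W_p>\log s_{J_p}\ \text{for all }p\in\Pi_0],$$
where the $J_p$ are i.i.d.\ copies of $J_1$, independent of everything else. By Step 2, $Q(0)=\exp(-Es_{J_1})$.

The number $Q(\theta)$ is the expectation of (\ref{prod}) with $w_p=\log s_{J_p}$ on $\Pi_0$ and $w_p=-\infty$ elsewhere. Every factor is nonnegative and nondecreasing in $\theta\in[-\theta_0,\theta_0]$. With positive probability, $\Pi_0$ is a single group $B=\{p_1,\dots,p_{d+1}\}$ with
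$$J_{p_j}=j,\qquad \log s_j-1<\xi_{p_j}<\log s_j,\qquad1\le j\le d+1.$$
On this event $\Psi_B(w)>0$, because the $s_j$ are distinct, and all other factors equal $1$. Therefore
$$Q(-\theta_0)<Q(0)<Q(\theta_0).$$
The constant $\theta_0$ does not depend on $\lambda$ or $\mathbf x$. By (\ref{Hd}), the sequences with $\theta=\theta_0$ and $\theta=-\theta_0$ have the properties stated in (ii). \hfill$\Box$

\end{document}
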